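# Unbounded-Below Loss Classification: Generalization Where Max-Margin Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

The logistic loss biases training toward a max-margin classifier, and this bias is the usual explanation for its generalization. Song and Kim proposed unbounded-below losses with slope $-(1+u)^{-\beta}$, which give up this bias in exchange for speed. We show that giving it up can also be a statistical gain. We consider noiseless binary labels produced by a teacher network whose margin need not be bounded away from zero, and study the *terminal classifier*, the large-norm limit of global minimizers of the training loss. For bias-free ReLU networks of depth $L$ and unrestricted width, we prove that it is consistent, uniformly in the input dimension, if and only if $\max\{0,1-2/L\}<\beta\le 1$. Thus every consistent member of the family is unbounded below, and only the logarithmic loss works at every depth. The max-margin classifier fails at every depth, and for two layers it fails on a single distribution in $\mathbb R^3$. For linear predictors, where the terminal classifier is the limit of gradient flow, we determine the worst-case test error up to constants for every $\beta$ and every polynomial margin exponent. Finally, for linear teachers, we separate the unbounded-below losses from the logistic loss along every non-degenerate gradient flow trajectory of a two-layer leaky ReLU network.

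## 1. Introduction

Classifiers are commonly trained long after they fit the data. With the logistic loss, this terminal phase leads to the max-margin direction for linear predictors [16], and to max-margin solutions or their KKT points for homogeneous networks [3, 11, 19]. Song and Kim [15] observed that the process can be accelerated by the linear loss $\ell(u)=-u$. They also introduced a family of unbounded-below losses that was nearly as fast and more stable in their experiments. None of these losses maximizes the margin, which leaves open what they cost in generalization.

Existing theory suggests that they can only lose. Bounded-below losses with polynomial tails converge to directions whose margin can be poor [8], although such losses help under importance weighting [18]. Gradient methods on the logistic loss do not overfit when the distribution has a positive margin [14], and in that setting the risk bounds improve as the tail of the loss becomes lighter [13]. The failures of max-margin classifiers in [10, 20] involve label noise. There is, however, empirical evidence from boosting that maximizing the smallest margin can damage all the others [12].

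A positive margin is a strong assumption, since it excludes any distribution with a density across the decision boundary. In this paper, we drop it while keeping the labels noiseless. We find that a few correctly labeled examples near the boundary can then take control of the max-margin classifier and force it to memorize the rest of the sample. A suitable unbounded-below loss prevents this, without early stopping or a tuned penalty, and we determine exactly which members of the family are suitable.

### 1.1. Our Contribution

- In Section 4.1, we characterize the exponents $\beta$ for which terminal classifiers of depth-$L$ ReLU networks are consistent. We also show that max-margin two-layer networks are inconsistent on a fixed noiseless distribution in three dimensions.
- In Section 4.2, we give matching upper and lower bounds for linear predictors. If a teacher margin below $s$ has probability $O(s^\alpha)$, then $\beta=1+\alpha$ is minimax optimal up to a logarithmic factor, while the logistic loss is suboptimal for every finite $\alpha$.
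- In Section 4.3, we analyze gradient flow on two-layer leaky ReLU networks of any width with a linear teacher. On the same data, the limiting test error tends to zero under the losses with $0<\beta\le1$, and is close to one with probability $0.99$ under the logistic loss.

## 2. Background of Terminal-Phase Generalization

Let $\mathcal F_L$ be the set of functions

$$f(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad \|W_l\|_F\le1,$$

with scalar output, ReLU activation $\sigma$ and arbitrary finite widths. These functions are positively homogeneous and 1-Lipschitz, and $\mathcal F_1$ consists of linear predictors. We observe $n$ independent examples $(x_i,y_i)$ from a distribution $P$ with $\|x\|\le1$ and $y=\pm1$. The test error is $\operatorname{err}(f)=P(yf(x)\le0)$.

A *margin profile* is a nondecreasing function $F:(0,\infty)\to[0,\infty)$ with $F(s)\to0$ as $s\to0$. Let $\mathcal P_L(F)$ contain the distributions, in any finite dimension, that admit a teacher $f^*\in\mathcal F_L$ with

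$$P(yf^*(x)\le s)\le F(s)\quad\text{for all }s>0.$$

Every distribution that some depth-$L$ network classifies without error belongs to such a class. We write $u_i^*=y_if^*(x_i)>0$. When $L=1$, we write $f^*=\langle w^*,\cdot\rangle$.

We use the margin bound of Koltchinskii and Panchenko [9], with the Rademacher complexity bound $(\sqrt{2L\ln2}+1)/\sqrt n$ of Golowich et al. [5]. Let $r_\gamma(u)=\min\{1,(1-u/\gamma)_+\}$ be the ramp loss. For $L\ge2$ and $\gamma>0$,

$$\mathbb E\sup_{f\in\mathcal F_L}\Big[\operatorname{err}(f)-\frac1n\sum_i r_\gamma(y_if(x_i))\Big]\le\frac{4}{\gamma}\sqrt{\frac Ln}. \tag{1}$$

The same holds with leaky ReLU activations. Minimizing the ramp loss with a tuned $\gamma$ therefore learns each class $\mathcal P_L(F)$. Our question is whether the implicit bias of a fixed loss does so as well.

## 3. The Loss Family and Its Terminal Classifiers

For $0<\beta<\infty$, define

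$$\ell_\beta(u)=-\int_0^u(1+s_+)^{-\beta}\,ds,\qquad p=1-\beta .$$

For $\beta<1$ this is the family of [15], which approaches the linear loss as $\beta\to0$. The case $\beta=1$ is the *logarithmic loss*, equal to $-\ln(1+u)$ for $u\ge0$. The loss is unbounded below exactly when $\beta\le1$. We let $\ell_\infty$ denote the logistic loss.

**Implicit bias toward a power mean.** For margins $u\in[0,\infty)^n$, let

$$M_\beta(u)=\Big(\frac1n\sum_iu_i^{\,p}\Big)^{1/p},$$

extended by continuity to zero entries. For $\beta=1$ this is the geometric mean, and for $\beta=\infty$ it is the minimum. Set $M_\beta(u)=-\infty$ if some entry is negative.

**Definition 1 (Terminal Classifier)** *A terminal classifier is a maximizer $\hat f$ of $M_\beta(y_1f(x_1),\dots,y_nf(x_n))$ over $f\in\mathcal F_L$.*

For $\beta=\infty$ this is the max-margin classifier, which is the limit of gradient flow (GF) for linear predictors [16] and of weakly regularized minimizers for networks [19]. For $\beta=1$ and $L=1$ it is an analytic center of the set of separators, as in [17]. The following proposition connects the definition to training for finite $\beta$. Related descriptions for bounded-below losses appear in [8, 18].

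**Proposition 2** *Terminal classifiers exist. Moreover, for $\beta<\infty$:*

- *Fix sufficiently large widths. As $R\to\infty$, every limit point of minimizers of $\sum_i\ell_\beta(R\,y_if(x_i))$ subject to $\|W_l\|_F\le1$ is a terminal classifier.*
- *If $L=1$, the terminal classifier is unique. From any initialization, unconstrained GF on $\sum_i\ell_\beta(y_i\langle w,x_i\rangle)$ converges to it in direction at rate $O(t^{-1/(1+\beta)}\log t)$.*

**Consistency.** Define the worst-case test error

$$\mathcal E_n(F)=\sup_{P\in\mathcal P_L(F)}\mathbb E\operatorname{err}(\hat f).$$

We call $\ell_\beta$ *consistent at depth $L$* if $\mathcal E_n(F)\to0$ for every margin profile $F$. All our upper and lower bounds hold for every measurable choice among the terminal classifiers.

## 4. Theoretical Analysis of Generalization

### 4.1. Consistency on ReLU Networks of Any Depth

We first state our main result, which is proved in Appendix B.

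**Theorem 3 (The Window of Consistent Losses)** *Let $L\ge1$ and $\beta\in(0,\infty]$. Then $\ell_\beta$ is consistent at depth $L$ if and only if*

$$1-\frac2L<\beta\le1 .$$

*More precisely, the following hold for $L\ge2$.*

*(i) If $1-2/L<\beta\le1$, put $\mu=\beta-1+2/L$. For every $F$ and every $s\in(0,1]$,*

$$\mathcal E_n(F)\le F(s)+4L\,s^{-2/L}\,n^{-\mu/(2+2\mu)}.$$

*(ii) If $\beta>1$, there is a margin profile with $\mathcal E_n(F)\to1$.*

*(iii) If $\beta\le1-2/L$, there is a margin profile that vanishes near zero and has $\liminf_n\mathcal E_n(F)>0$.*

The two thresholds have different causes. When $\beta>1$, one example with a tiny margin can outweigh the whole remaining sample. The lower threshold comes from depth. Adding a subnetwork with output of size $r$ costs $r^{2/L}$ in squared norm and gains $r^{1-\beta}$ on neglected examples. For small $r$, the gain dominates exactly when $\beta>1-2/L$.

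Part (ii) uses distributions whose dimension grows with $n$. For two-layer networks, this is unnecessary.

**Theorem 4 (Inconsistency in Three Dimensions)** *Let $L=2$ and $\beta\in(1,\infty]$. There is a distribution on the unit ball of $\mathbb R^3$, with balanced classes and classified without error by a five-neuron teacher, for which $\liminf_n\mathbb E\operatorname{err}(\hat f)>0$.*

For $\beta=\infty$, this concerns the max-margin classifier in the variation norm, studied by Chizat and Bach [3]. By Theorem 3(i), every $\beta\in(0,1]$ is consistent on the same distribution.

### 4.2. Sharp Rates on Linear Predictors

For linear predictors, the terminal classifier is the actual limit of GF, and we can find its worst-case error up to constants (see Appendix C).

**Theorem 5 (Worst-Case Error of the Limit of GF)** *Let $L=1$ and $F(s)=Cs^\alpha$, where $\alpha>0$ and $C\ge2^{1+\alpha}$. Let $q=(\beta-1)/(\beta+1)$, with $q=1$ for $\beta=\infty$. Then, up to constants depending only on $\alpha$, $\beta$ and $C$,*

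$$\mathcal E_n(F)\asymp\min\Big\{1,\frac{N_n}{n}\Big\}^{\frac{\alpha}{1+\alpha}},\qquad
N_n=\begin{cases}n^{1/(1+\beta)},&\beta<1+\alpha,\\ (n\log n)^{1/(1+\beta)},&\beta=1+\alpha,\\ n^{q/\alpha},&\beta>1+\alpha.\end{cases}$$

*Moreover, every learning rule has worst-case error $\Omega(n^{-\alpha/(2+\alpha)})$ on $\mathcal P_1(F)$, and $\beta=1+\alpha$ attains this rate up to a logarithmic factor.*

Consider $\alpha=1$, which includes teachers whose margin has a bounded density. The worst-case error is then of order $1$ for the logistic loss, $n^{-1/4}$ for the logarithmic loss, and $n^{-1/3}(\log n)^{1/6}$ for $\beta=2$. In general, the logarithmic loss has a better rate than the logistic loss exactly when $\alpha<2$. The proof of the upper bound works in any Hilbert space, so it also covers kernel classifiers.

### 4.3. Gradient Flow on Two-Layer Leaky ReLU Networks

For $L\ge2$, Section 4.1 concerns global maximizers. We now show that the separation also occurs along a nonconvex training trajectory. Consider

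$$f(x;\theta)=\sum_{j=1}^hv_j\,\sigma_\kappa(\langle w_j,x\rangle),\qquad\sigma_\kappa(u)=\max\{u,\kappa u\},\quad0<\kappa\le1,$$

with $\theta=(W,v)$. Both layers follow GF, $\dot\theta\in-\partial\mathcal L(\theta)$, where $\mathcal L(\theta)=\sum_i\ell_\beta(y_if(x_i;\theta))$ and $\partial$ is the Clarke subdifferential. We write $f_t=f(\cdot\,;\theta(t))$.

**Assumption 6 (Non-Degenerate Trajectory)** $\liminf_{t\to\infty}\|v(t)\|>0$.

GF conserves $\|v\|^2-\|W\|_F^2$, and $|f|\le\|v\|\|W\|_F$ on the unit ball. Hence the assumption holds if $\|v(0)\|>\|W(0)\|_F$, and also if the loss ever falls below that of the zero network.

**Theorem 7 (Separation along GF)** *Let the width and the initialization be arbitrary, and suppose that Assumption 6 holds.*

*(i) If $0<\beta\le1$, then for every $P\in\mathcal P_1(F)$ and $s\in(0,1]$,*

$$\mathbb E\limsup_{t\to\infty}\operatorname{err}(f_t)\le F(s)+\frac{12}{\kappa s}\,n^{-\beta/(2+2\beta)}.$$

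*(ii) Let $F(s)=48s/\kappa^3$. For each $n>13$, there is a $P\in\mathcal P_1(F)$ with unit-norm inputs such that, under the logistic loss and with probability at least $0.99$,*

$$\liminf_{t\to\infty}\operatorname{err}(f_t)\ge1-13/n .$$

On the distributions in (ii), part (i) gives error $O(n^{-1/8})$ for the logarithmic loss. The proof is in Appendix D.

## 5. Discussion: Choosing a Numerically Stable Unbounded-Below Loss

The lower end of the window in Theorem 3 is also a stability threshold. For $\beta\le1$, GF on a depth-$L$ network satisfies $\frac{d}{dt}\|\theta\|^2\le2Ln\|\theta\|^{L(1-\beta)}$ by homogeneity. Inside the window, the weights therefore grow at most polynomially. Outside it, consider a width-one network with equal positive weights $w$ and the single example $(1,+1)$. Then $\dot w=w^{L-1}(1+w^L)^{-\beta}$, which gives exponential growth at $\beta=1-2/L$ and finite-time blow-up below it. The logarithmic loss is the only member of the family that lies in the window at every depth.

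Several questions remain open. We do not prove that GF on ReLU networks reaches a terminal classifier, and we do not claim that the rates in Theorems 3(i) and 7(i) are sharp. Our results do not cover label noise. The examples for Theorems 3(ii) and 4 use some inputs of small norm, whereas those for Theorems 3(iii), 5 and 7(ii) lie on the unit sphere.

## 6. Conclusion

We characterized which losses between the linear and the logistic loss have an implicit bias that is consistent on noiseless data labeled by a teacher network. They form the window $\max\{0,1-2/L\}<\beta\le1$, and all of them are unbounded below. We also obtained sharp rates for linear predictors and a separation along GF for leaky ReLU networks. When the teacher's margin is not bounded away from zero, the absence of a max-margin bias can be the reason that a loss generalizes.

## References

[1] I. Bantzis, J. B. Simon, and A. Jacot. Saddle-to-saddle dynamics in deep ReLU networks: Low-rank bias in the first saddle escape. arXiv:2505.21722, 2025.

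[2] A. Brutzkus, A. Globerson, E. Malach, and S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. In *ICLR*, 2018.

[3] L. Chizat and F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. In *COLT*, 2020.

[4] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 20, 2020.

[5] N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. In *COLT*, 2018.

[6] T. Jaakkola and D. Haussler. Probabilistic kernel regression models. In *AISTATS*, 1999.

[7] A. Jacot. Implicit bias of large depth networks: A notion of rank for nonlinear functions. In *ICLR*, 2023.

[8] Z. Ji, M. Dudík, R. E. Schapire, and M. Telgarsky. Gradient descent follows the regularization path for general losses. In *COLT*, 2020.

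[9] V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30, 2002.

[10] G. Kornowski, G. Yehudai, and O. Shamir. From tempered to benign overfitting in ReLU neural networks. In *NeurIPS*, 2023.

[11] K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. In *ICLR*, 2020.

[12] L. Reyzin and R. E. Schapire. How boosting the margin can also boost classifier complexity. In *ICML*, 2006.

[13] M. Schliserman and T. Koren. Tight risk bounds for gradient descent on separable data. In *NeurIPS*, 2023.

[14] O. Shamir. Gradient methods never overfit on separable data. *JMLR*, 22, 2021.

[15] W. Song and D. Kim. Linear loss classification: Efficient training through neural collapse.

[16] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

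[17] T. B. Trafalis and A. M. Malyscheff. An analytic center machine. *Machine Learning*, 46, 2002.

[18] K. A. Wang, N. S. Chatterji, S. Haque, and T. Hashimoto. Is importance weighting incompatible with interpolating classifiers? In *ICLR*, 2022.

[19] C. Wei, J. D. Lee, Q. Liu, and T. Ma. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. In *NeurIPS*, 2019.

[20] J. Wu, P. L. Bartlett, M. Telgarsky, and B. Yu. Benefits of early stopping in gradient descent for overparameterized logistic regression. In *ICML*, 2025.

## Appendix A. Proof of Results in Section 3

### A.1. Existence and the Large-Norm Limit

In hidden layer $l$, multiply the incoming and outgoing weights of neuron $j$ by $\sqrt{c_j}$, where $c_j\ge0$. The next layer's preactivations on the sample, $\|W_l\|_F^2$ and $\|W_{l+1}\|_F^2$ are all linear in $(c_j)$. By Carathéodory's theorem, we can preserve them with at most $nm+2$ neurons, where $m$ is the width of layer $l+1$. Applying this from the last layer backward bounds all widths. The attainable margin vectors therefore form a compact set, on which the upper semicontinuous function $M_\beta$ attains its maximum. The maximum is positive because a teacher exists.

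For $\beta<\infty$, define the convex function

$$\phi(u)=\int_u^1s_+^{-\beta}\,ds\in(-\infty,\infty].$$

Maximizing $M_\beta(u)$ is equivalent to minimizing $\sum_i\phi(u_i)$. Up to a positive factor and an additive constant, $\ell_\beta(Ru)$ equals $\int_u^1(1/R+s_+)^{-\beta}ds$. On $[-1,1]$, these continuous functions increase to $\phi$ as $R\to\infty$. On a compact parameter set, minimizers of an increasing family of continuous functions accumulate only at minimizers of its limit. This proves the first item of Proposition 2.

### A.2. Linear Predictors

Put $z_i=y_ix_i$. For $\beta=\infty$, let $\phi$ be $0$ on $[1,\infty)$ and $+\infty$ elsewhere. Let $\hat w$ be the unique minimizer of $\frac12\|w\|^2+\sum_i\phi(\langle w,z_i\rangle)$. By the homogeneity of $M_\beta$, the vector $\hat w/\|\hat w\|$ is the unique terminal classifier.

The margins $u_i=\langle\hat w,z_i\rangle$ are positive. For $\beta<1$, this holds because $\phi'(0+)=-\infty$ and we may perturb in the direction $w^*$. The optimality conditions are

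$$\hat w=\sum_i\lambda_iz_i,\qquad\lambda_i=u_i^{-\beta}. \tag{2}$$

For $\beta=\infty$, the second condition is replaced by $\lambda_i\ge0$, $u_i\ge1$ and $\lambda_i(u_i-1)=0$.

Let $\beta<\infty$, and write GF as $\dot w=G(w)$. Put $R(t)=((1+\beta)t)^{1/(1+\beta)}$, so that $\dot R=R^{-\beta}$. Since the loss is convex, $-G$ is monotone. Using (2), for almost every $t\ge1$,

$$\frac{d}{dt}\|w-R\hat w\|\le\|G(R\hat w)-R^{-\beta}\hat w\|\le\sum_i\big|(1+Ru_i)^{-\beta}-(Ru_i)^{-\beta}\big|=O(1/t).$$

Thus $w(t)=R(t)\hat w+O(\log t)$, which proves the second item. ∎

## Appendix B. Proof of Results in Section 4.1

We assume $L\ge2$ here, and treat $L=1$ in Appendix C. For $f,f'\in\mathcal F_L$ and $r>0$,

$$(1+r^{2/L})^{-L/2}(f+rf')\in\mathcal F_L. \tag{3}$$

To see this, place the two networks side by side, as in [7], and scale their weights by $(1+r^{2/L})^{-1/2}$ and $r^{1/L}(1+r^{2/L})^{-1/2}$, respectively.

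### B.1. Consistency Inside the Window

**Proof of Theorem 3(i).** Here $0\le p<2/L$. Let $u_i=y_i\hat f(x_i)\in[0,1]$, fix $\gamma>0$, and put $r=\gamma/s$. By (3) and optimality,

$$M_\beta(u+ru^*)\le(1+r^{2/L})^{L/2}M_\beta(u).$$

Suppose that $p>0$. Since $pL/2<1$ and $M_\beta(u)\le1$,

$$\frac1n\sum_i\big[(u_i+ru_i^*)^p-u_i^p\big]\le(1+r^{2/L})^{pL/2}-1\le\frac{pL}2r^{2/L}.$$

Every summand is nonnegative. If $u_i\le\gamma$ and $u_i^*>s$, concavity shows that the summand is at least $(2^p-1)\gamma^p\ge p\gamma^p\ln2$. Hence

$$\frac1n\#\{i:u_i\le\gamma,\ u_i^*>s\}\le L\,s^{-2/L}\gamma^{\mu}.$$

For $p=0$, the same bound follows from $\frac1n\sum_i\ln(1+ru_i^*/u_i)\le\frac L2r^{2/L}$. Now (1) gives

$$\mathbb E\operatorname{err}(\hat f)\le F(s)+Ls^{-2/L}\gamma^\mu+\frac4\gamma\sqrt{\frac Ln}.$$

Choose $\gamma=n^{-1/(2+2\mu)}$ and use $4\sqrt L\le3L$. ∎

### B.2. Inconsistency Outside the Window

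The following lemma says that, for $\beta>1$, one sufficiently hard example determines the objective.

**Lemma 8** *Fix $n$, $L$, $\beta\in(1,\infty]$ and $b,\eta>0$. There is a $\delta\in(0,1]$ with the following property. Suppose that all negative examples are positive multiples of a unit vector $x_0$, that one of them has norm at most $\delta$, and that the teacher is at least $b$ on the positive examples. Then*

$$-\hat f(x_0)\ge-f_0(x_0)-\eta$$

*for every $f_0\in\mathcal F_L$ that is nonnegative on the positive examples.*

**Proof** Let $A=-f_0(x_0)$. We may assume $\eta<A\le1$. Applying (3) to $f_0$ and $f^*$ with small $r$ gives $f_1\in\mathcal F_L$ with $-f_1(x_0)\ge A-\eta/2$ and $f_1\ge b'$ on the positive examples. Here $b'>0$ depends only on $b$, $\eta$ and $L$.

For $\beta<\infty$ we have $p<0$. Put $Q=\sum_{y_i=-1}\|x_i\|^p\ge\delta^p$. Optimality gives

$$Q\,(-\hat f(x_0))^p\le Q\,(A-\eta/2)^p+n(b')^p.$$

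Divide by $Q$ and take $\delta$ small. For $\beta=\infty$, optimality directly gives $-\hat f(x_0)\ge\min\{A-\eta/2,\ b'/\delta\}$. ∎

Parts (ii) and (iii) use the same construction. Take orthonormal vectors $\bar e,e_0,e_1,\dots,e_{n^2}$, and let $J$ be uniform on $\{1,\dots,n^2\}$. Define

$$(x,y)=\begin{cases}\big((\bar e+e_J)/\sqrt2,\ +1\big)&\text{with probability }\epsilon,\\ \big(\delta(\bar e+e_0)/\sqrt2,\ -1\big)&\text{with probability }1-\epsilon.\end{cases}$$

By (3) with $r=1$, the function $f^*(x)=2^{-L/2}\langle\bar e-2e_0,x\rangle/\sqrt5$ belongs to $\mathcal F_L$. Its margins on the two classes are $b$ and $b\delta$, where $b=2^{-L/2}/\sqrt{10}$.

Let $I$ be the set of sampled values of $J$. We make two observations.

**Claim 1.** *If $\hat f(\bar e)<0$, then $\operatorname{err}(\hat f)\ge\epsilon(1-1/n)$.*

For an unsampled $j\ge1$, we must have $W_1e_j=0$. Otherwise, deleting this column and scaling $W_1$ up would increase $M_\beta$. Thus $\hat f(\bar e+e_j)=\hat f(\bar e)<0$.

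**Claim 2.** *Some $f_0\in\mathcal F_L$ vanishes on the positive examples and has $-f_0(\bar e+e_0)\ge\sqrt{1+1/(n+1)}$.*

Put $c=1/(|I|+1)$ and $w=e_0+c(\bar e-\sum_{j\in I}e_j)$. Then $\|w\|^2=\langle w,\bar e+e_0\rangle=1+c$, and $f_0(x)=-\sigma(\langle w,x\rangle)/\|w\|$ has the required properties.

**Proof of Theorem 3(ii).** Take $\epsilon=1-n^{-1/2}$, so that a negative example is sampled with probability tending to one. By Lemma 8 and Claim 2, there is a choice $\delta=\delta_n$ for which this event implies $\hat f(\bar e+e_0)<-1$. Since $\hat f$ is 1-Lipschitz, $\hat f(\bar e)<0$, and Claim 1 applies.

It remains to find one profile for all these distributions. Set $F(s)=1$ for $s\ge b$, and $F(s)=\sup\{m^{-1/2}:b\delta_m\le s\}$ for $s<b$, with $\sup\emptyset=0$. For every $k$, we have $F(s)\le k^{-1/2}$ once $s<b\min_{m\le k}\delta_m$. Hence $F$ is a margin profile. ∎

For part (iii), we show that a network which nearly saturates its norm constraints on one class has almost no output on the other. The use of nearly rank-one weights follows an idea in [1].

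**Lemma 9** *Let $f\in\mathcal F_L$ satisfy $f(\bar e)\ge0$ and $A:=-f(\bar e+e_0)\ge0$. Then $\zeta:=1-A^2\ge0$, and $f(\bar e+e_j)\le(3\sqrt\zeta)^L$ for all $j\ge1$.*

**Proof** The Lipschitz property gives $A\le1$ and $f(\bar e+e_j)\le\sqrt2$. We may therefore assume $A\ge1/2$.

Let $h_l$ be the output of layer $l$, with $h_0(x)=x$ and $h_L=f$. Put $H_l=h_l(\bar e+e_0)$ and $d_l=H_l-h_l(\bar e)$. The norms $\|d_l\|$ are nonincreasing, with $\|d_0\|=1$ and $|d_L|\ge A$. Thus $\|W_ld_{l-1}\|\ge A\|d_{l-1}\|$. Since $\|W_l\|_F\le1$, the operator norm of $W_l$ on $d_{l-1}^\perp$ is at most $\sqrt\zeta$. As $d_0=e_0$, it follows that

$$\|h_l(\bar e)\|\le\sqrt\zeta\quad(l\ge1),\qquad\|h_1(\bar e+e_j)\|\le\sqrt{2\zeta}.$$

Let $D_l$ be the distance from $h_l(\bar e+e_j)$ to the ray $\{cH_l:c\ge0\}$, so that $D_1\le\sqrt{2\zeta}$. For $1\le l<L$, both vectors have nonnegative entries. We can therefore write $h_l(\bar e+e_j)=cH_l+\xi$ with $c\ge0$, $\xi\perp H_l$ and $\|\xi\|=D_l$. Then

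$$\frac{|\langle\xi,d_l\rangle|}{\|d_l\|}=\frac{|\langle\xi,h_l(\bar e)\rangle|}{\|d_l\|}\le2\sqrt\zeta\,D_l .$$

Splitting $\xi$ along $d_l$ and $d_l^\perp$ gives $\|W_{l+1}\xi\|\le3\sqrt\zeta D_l$. Since ReLU is 1-Lipschitz and positively homogeneous, $D_{l+1}\le\|W_{l+1}\xi\|$. Finally, $H_L<0$, so $f(\bar e+e_j)\le D_L\le(3\sqrt\zeta)^L$. ∎

**Proof of Theorem 3(iii).** Here $2/L\le p<1$. Take $\delta=1$ and $\epsilon=1/(3L\cdot3^L)$, and let $F$ be the indicator of $[b,\infty)$. With probability tending to one, the class sizes satisfy $L3^Ln_+\le n_-$.

Suppose that this holds and that $\hat f(\bar e)\ge0$. By Lemma 9 and $pL/2\ge1$,

$$2^{p/2}\sum_i(y_i\hat f(x_i))^p\le n_-(1-\zeta)^{p/2}+n_+(3\sqrt\zeta)^{pL}\le n_-\Big(1-\frac\zeta L\Big)+n_+3^L\zeta\le n_- .$$

The function in Claim 2 has a value strictly greater than $n_-$, contradicting optimality. Hence $\hat f(\bar e)<0$, and Claim 1 gives $\liminf_n\mathcal E_n(F)\ge\epsilon$. ∎

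### B.3. Inconsistency in Three Dimensions

We need one elementary inequality.

**Lemma 10** *Let $\psi$ be $2\pi$-periodic and nonnegative at some point, and suppose that $\psi(\varphi)+\varphi^2/2$ is convex. Then*

$$\int_0^{2\pi}\psi\ge-\frac13\sum_I|I|^3,$$

*where $I$ ranges over the components of $\{\psi<0\}$ on the circle.*

**Proof** Let $I=(a-g,a)$, and let $m$ be the right derivative of $\psi$ at $a$. Then $\psi(a)=0$ and $m\ge0$, and convexity gives $\psi(a+r)\ge mr-r^2/2$ for all real $r$. In particular, $\psi>0$ on $(a,a+2m)$, so the extended arcs $(a-g,a+2m)$ are disjoint. The integral over such an arc is at least

$$\tfrac23m^3-\tfrac12mg^2-\tfrac16g^3\ge-\tfrac13g^3 .$$

Outside these arcs, $\psi\ge0$. ∎

**Proof of Theorem 4.** Write $x(\varphi)=(\cos\varphi,\sin\varphi,1)$ and $x_0=(0,0,1)$. The classes are equally likely. A positive example is $x(\varphi)/\sqrt2$ with $\varphi$ uniform. A negative example is $Rx_0$, where the law of $R\in(0,1]$ is chosen below.

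Recall that $\mathcal F_2$ consists of the sums $\sum_jc_j\sigma(\langle\omega_j,x\rangle)$ with $\|\omega_j\|=1$ and $\sum_j|c_j|\le1$. Write $x=(\xi,x_3)$ with $\xi\in\mathbb R^2$. The function $f^*(x)=\frac15(\|\xi\|_1-\frac12\sigma(x_3))$ is a five-neuron teacher, and it is at least $1/(10\sqrt2)$ on the positive class.

*Step 1: a competitor.* Let $\xi_i=(\cos\varphi_i,\sin\varphi_i)$ range over the positive examples, and put $h(\xi)=\max_i|\langle\xi_i,\xi\rangle|$. This is the support function of a centrally symmetric polygon, and such a polygon is a sum of segments. Hence $h=\sum_jc_j\sigma(\langle\omega_j,\cdot\rangle)$ with $c_j\ge0$ and unit vectors $\omega_j\in\mathbb R^2$.

Let $\bar h$ be the mean of $h$ on the unit circle. Averaging gives $\sum_jc_j=\pi\bar h$. By Cauchy's formula, $2\pi\bar h$ is the perimeter of the polygon, which is inscribed in the circle and has at most $2n$ vertices. Therefore

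$$\bar h\le\frac{2n}\pi\sin\frac\pi{2n}\le1-\frac1{3n^2}.$$

The function $f_0(x)=(h(\xi)-\sigma(x_3))/(1+\pi\bar h)$ lies in $\mathcal F_2$, vanishes on the positive examples, and satisfies

$$-(1+\pi)f_0(x_0)\ge1+\frac{\pi}{3(1+\pi)n^2}>1+\frac1{4n^2}.$$

By Lemma 8, there is a decreasing sequence $\delta_n$ such that

$$-(1+\pi)\hat f(x_0)\ge1+\frac1{4n^2} \tag{4}$$

whenever both classes are sampled and some negative example has norm at most $\delta_n$. Take $R=\delta_K$, where $K$ is a random integer with $\Pr(K\ge m)=m^{-1/2}$. Then (4) holds with probability tending to one.

*Step 2: a dual certificate.* Write $\hat f=\sum_jc_j\sigma(\langle\omega_j,\cdot\rangle)$. In each term with $c_j<0$, replace $\sigma(\langle\omega_j,x\rangle)$ by $\langle\omega_j,x\rangle$ if $\langle\omega_j,x_0\rangle>0$, and by zero otherwise. The resulting function satisfies $\tilde f\ge\hat f$ and $\tilde f(x_0)=\hat f(x_0)$. Put $\psi(\varphi)=\tilde f(x(\varphi))$. Each term of $\psi$ is $|c_j|$ times a maximum of functions with second derivative at least $-1$, so $\psi+\varphi^2/2$ is convex.

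Define the linear functional

$$\Lambda(f)=\frac12\int_0^{2\pi}f(x(\varphi))\,d\varphi-(1+\pi)f(x_0).$$

For a unit vector $\omega$ with third coordinate $\omega_3$, subadditivity of $\sigma$ gives

$$\Lambda(\sigma(\langle\omega,\cdot\rangle))\le\sqrt{1-\omega_3^2}-(\omega_3)_+\le1 .$$

Also $\Lambda(-\langle\omega,\cdot\rangle)=\omega_3\le1$. Hence $\Lambda(\tilde f)\le1$, and (4) yields $\int\psi\le-1/(2n^2)$. By Lemma 10, the components of $\{\psi<0\}$ satisfy

$$\sum_I|I|^3\ge\frac3{2n^2}.$$

*Step 3: the total length.* On each component, $\hat f(x(\varphi))\le\psi(\varphi)<0$. The components are therefore misclassified and contain no sampled angle. Given $k$ positive examples, the spacings $G_i$ between their angles satisfy $\mathbb E\sum_iG_i^5\le120(2\pi)^5k^{-4}$, because $G_i/2\pi$ has law $\mathrm{Beta}(1,k-1)$.

We have $k\ge n/4$ with probability tending to one. By Markov's inequality, there is an absolute constant $C$ such that, for large $n$, both (4) and $\sum_I|I|^5\le\sum_iG_i^5\le Cn^{-4}$ hold with probability at least $1/2$. On this event, Cauchy–Schwarz gives

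$$4\pi\operatorname{err}(\hat f)\ge\sum_I|I|\ge\frac{(\sum_I|I|^3)^2}{\sum_I|I|^5}\ge\frac9{4C}.\qquad∎$$

## Appendix C. Proof of Results in Section 4.2

### C.1. Upper Bound

We use (2) and a leave-one-out argument in the style of Jaakkola and Haussler [6]. Delete example $i$, and denote the new solution by $w'$, with margins $u'_j$ and coefficients $\lambda'_j$. Put $\Delta=\hat w-w'$. The coefficients are nonincreasing in the margins, so

$$\|\Delta\|^2=\lambda_i\langle\Delta,z_i\rangle+\sum_{j\ne i}(\lambda_j-\lambda_j')(u_j-u_j')\le\lambda_i\|\Delta\|.$$

If $\langle w',z_i\rangle\le0$, then $u_i\le\|\Delta\|\le\lambda_i$, which forces $\lambda_i\ge1$. The set $E$ of leave-one-out errors therefore satisfies

$$\sum_{i\in E}u_i^*\le\sum_i\lambda_iu_i^*=\langle\hat w,w^*\rangle\le\|\hat w\|.$$

By exchangeability, the expected test error with $n-1$ examples equals $\mathbb E|E|/n$. For every $s>0$,

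$$\frac{\mathbb E|E|}n\le F(s)+\frac{\mathbb E\|\hat w\|}{ns}. \tag{5}$$

For finite $\beta$, (2) gives $\|\hat w\|^{1+\beta}=\sum_i(u_i/\|\hat w\|)^p$. If $\beta\le1$, this is at most $n$. Then (5) proves consistency for every profile, which is the positive part of Theorem 3 for $L=1$. If $\beta>1$, optimality of the direction gives

$$\|\hat w\|\le\Big(\sum_i(u_i^*)^{1-\beta}\Big)^{1/(1+\beta)},$$

which reads $\|\hat w\|\le1/\min_iu_i^*$ for $\beta=\infty$.

Now let $F(s)=Cs^\alpha$. If $q\ge\alpha$, then $\beta>1+\alpha$ and $N_n\ge n$, so the upper bound is trivial. Otherwise, we claim that $\mathbb E\|\hat w\|=O(N_n)$.

- For $\beta\le1$, this was shown above.
- For $1<\beta<1+\alpha$, it follows from Jensen's inequality, since $\mathbb E(u_1^*)^{1-\beta}=O(1)$.
- For $\beta\ge1+\alpha$, put $s_n=n^{-1/\alpha}$ and use subadditivity:

$$\|\hat w\|\le\Big(\sum_{u_i^*>s_n}(u_i^*)^{1-\beta}\Big)^{1/(1+\beta)}+\sum_{u_i^*\le s_n}(u_i^*)^{-q}.$$

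In the last case, the second sum has expectation $O(ns_n^{\alpha-q})=O(n^{q/\alpha})=O(N_n)$. The first sum has expectation $O(n\log n)$ if $\beta=1+\alpha$, and $O(n^{(\beta-1)/\alpha})$ if $1+\alpha<\beta<\infty$, so Jensen's inequality applies again. For $\beta=\infty$, the first term is replaced by $1/s_n$. Choosing $s=(N_n/n)^{1/(1+\alpha)}$ in (5) proves the upper bound. ∎

### C.2. Lower Bounds

Take unit vectors $\mathbf a,\mathbf b$ with $\langle\mathbf a,\mathbf b\rangle=-1/2$, and orthonormal vectors $e_0,\dots,e_{n^2}$ orthogonal to both. For $\tau\le1/2$, consider two types of unit-norm examples:

- **Type A:** $y=+1$ and $x=\tau\mathbf a+\sqrt{1-\tau^2}\,e_J$, with $J$ uniform on $\{1,\dots,n^2\}$.
- **Type B:** $y$ is a uniform sign and $x=yR\,\mathbf b+\sqrt{1-R^2}\,e_0$, with $R\in(0,1]$ independent of $y$.

The unit vector $w^*=\mathbf a+\mathbf b$ has margins $\tau/2$ and $R/2$ on the two types. Give type A probability $\tau^\alpha/2$, and let $\Pr(R\le r)=r^\alpha$. This distribution belongs to $\mathcal P_1(F)$.

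Put $X=\sum_{\rm B}\lambda_iR_i$ and $Y=\tau\sum_{\rm A}\lambda_i$. By (2),

$$\langle\hat w,\mathbf a\rangle=Y-X/2,\qquad\langle\hat w,\mathbf b\rangle\le X.$$

Suppose that $\langle\hat w,\mathbf a\rangle\ge0$. Each type A example then has $u_i\ge\frac34\lambda_i$, which forces $\lambda_i\le4/3$. If there are $k$ such examples, then

$$X\le2Y\le\tfrac83k\tau. \tag{6}$$

On the other hand, choose a label $y$ with $y\langle\hat w,e_0\rangle\le0$. The set $B_y$ of type B examples with this label has $u_i\le R_iX$. Thus $X\ge X^{-\beta}\sum_{B_y}R_i^{1-\beta}$, that is,

$$X\ge\Big(\sum_{i\in B_y}R_i^{1-\beta}\Big)^{1/(1+\beta)}. \tag{7}$$

For $\beta=\infty$, this reads $X\ge1/\min_{B_y}R_i$.

Both sets $B_{\pm1}$ have at least $n/5$ elements with probability tending to one. Consequently, there is a $c>0$, independent of $\tau$, such that the right side of (7) is at least $cN_n$ for both labels with probability at least $1/2$, for all large $n$. For $\beta<1+\alpha$, this is the law of large numbers. For $\beta=1+\alpha$, the variable $R^{-\alpha}$ has tail $1/r$, so a sum of $m$ copies divided by $m\ln m$ tends to one in probability. For $\beta>1+\alpha$, it suffices to keep the smallest $R_i$, which has order $n^{-1/\alpha}$.

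By Markov's inequality, $k\le2n\tau^\alpha$ with probability at least $3/4$. Choose $\tau=c'\min\{1,N_n/n\}^{1/(1+\alpha)}$ with $c'$ small. With probability at least $1/4$, (6) then contradicts (7), and so $\langle\hat w,\mathbf a\rangle<0$. On this event, every type A point with an unsampled index is misclassified. The expected error is therefore at least $\tau^\alpha(1-1/n)/8$, as required.

For $\beta>1$, taking $\alpha\le q$ gives error bounded away from zero. This completes the proof of Theorem 3 for $L=1$.

The minimax bound uses the standard construction. Let $d=\lfloor n^{2/(2+\alpha)}\rfloor$. Give each of $e_1,\dots,e_d$ mass $1/(2n)$ and an independent uniform label $y_j$, and put the remaining mass on $(e_0,+1)$. The teacher $(e_0+d^{-1/2}\sum_jy_je_j)/\sqrt2$ shows that every such distribution lies in $\mathcal P_1(F)$. Each $e_j$ is unsampled with probability at least $1/2$, so every rule has average error at least $d/(8n)$. ∎

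## Appendix D. Proof of Results in Section 4.3

Put $u_i=y_if(x_i;\theta)$, $g_i=-\ell_\beta'(u_i)>0$, $\Phi=-\mathcal L$ and $S=\sum_ig_iu_i^*$. The chain rule for definable functions [4] gives $\dot\Phi=\|\dot\theta\|^2$ for almost every $t$. Also,

$$\dot w_j=v_j\sum_ig_is_{ij}y_ix_i\qquad\text{with }s_{ij}\in[\kappa,1].$$

Taking inner products with $w^*$, as in [2], gives

$$\|\dot\theta\|\ge\kappa\|v\|S. \tag{8}$$

Below, $c$ and $C$ are positive constants that may depend on the sample and the trajectory, but not on time.

### D.1. Unbounded-Below Losses

The proof adapts the monotone smoothed margin of Lyu and Li [11]. Let $\rho=\|\theta\|^2/2$ and $\nu=\sum_ig_iu_i$. We have $|u_i|\le\rho$, and homogeneity gives $\dot\rho=2\nu\le2n\rho^p$. In particular, $\rho^\beta\le C(1+t)$.

*Step 1: the weights diverge.* The quantity $\|v\|^2-\rho$ is constant, so Assumption 6 gives $\|v\|^2\ge c(1+\rho)$ for large $t$. Since $S\ge c(1+\rho)^{-\beta}$ and $\beta\le1$, (8) yields

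$$\dot\Phi\ge c(1+\rho)^{1-2\beta}\ge\frac c{1+t}.$$

Hence $\Phi\to\infty$ and $\rho\to\infty$. Put $\omega=\|\dot\theta\|/\|\theta\|$, so that $|\dot\rho|/\rho\le2\omega$. Since $\|v\|^2/\|\theta\|^2\to1/2$, we have $\omega\ge\kappa S/2$ for large $t$.

*Step 2: a Lyapunov function.* Define

$$\Psi=\rho^{-p}\Big(\Phi-n\int_1^\rho r^{-\beta}dr\Big),\qquad B=n+p\Phi .$$

Since $\Phi\le n\int_1^{1+\rho}r^{-\beta}dr$, for large $t$ we have $\Psi\le n$ and $0\le B\le2n\rho^p$. Differentiating,

$$\dot\Psi=\rho^{-p}\Big(\|\dot\theta\|^2-B\frac{\dot\rho}\rho\Big)\ge2\omega(\rho^\beta\omega-2n). \tag{9}$$

Call a time *fast* if $\rho^\beta\omega\ge3n$, and *slow* otherwise. At fast times, $\dot\Psi\ge2n\omega$. At slow times,

$$\rho^\beta S\le6n/\kappa, \tag{10}$$

so $\sum_ig_i\le C\rho^{-\beta}$. For large $t$, this implies $g_i<1$, and hence $u_i>0$, for all $i$.

For positive margins, $g_iu_i=1-p\,\ell_\beta(u_i)-g_i$. At late slow times, therefore, $B=\nu+\sum_ig_i$ and $\dot\rho>0$. Cauchy–Schwarz gives $\|\dot\theta\|^2\ge\dot\rho^2/(2\rho)=\nu\dot\rho/\rho$. The equality in (9) now shows that $\dot\Psi\ge-C\dot\rho/\rho^2$ at these times.

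It follows that, for large $t$, the derivative of $\Psi-C/\rho$ is nonnegative at slow times and at least $2n\omega-2C\omega/\rho\ge n\omega$ at fast times. This function is bounded above, so $\omega$ has a finite integral over the late fast times.

*Step 3: the limiting margins.* Since $\rho\to\infty$, the full integral of $\omega$ diverges, and slow times occur arbitrarily late. The direction $\theta/\|\theta\|$ moves at speed at most $\omega$. By Step 2, its displacement between time $t$ and the infimum of the later slow times tends to zero. Thus every limit point of the direction is also a limit along slow times.

Put $\bar u_i=u_i/\rho$, which is a continuous function of the direction. At late slow times, $\rho^\beta g_i=(1/\rho+\bar u_i)^{-\beta}$. By (10), every limit direction has $\bar u_i>0$ and

$$\frac1n\sum_iu_i^*\,\bar u_i^{-\beta}\le\frac6\kappa .$$

The fraction of examples with $\bar u_i\le\gamma$ and $u_i^*>s$ is then at most $6\gamma^\beta/(\kappa s)$.

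The function $f_t/\rho$ has a representation with $\|v\|,\|W\|_F\le1$. Applying (1) and the continuity of the ramp loss,

$$\mathbb E\limsup_{t\to\infty}\operatorname{err}(f_t)\le F(s)+\frac{6\gamma^\beta}{\kappa s}+\frac6{\gamma\sqrt n}.$$

Choosing $\gamma=n^{-1/(2+2\beta)}$ proves Theorem 7(i). ∎

### D.2. Logistic Loss

Since $\mathcal L\ge0$, (8) and Assumption 6 imply $\liminf_tS=0$. Hence $\mathcal L<\ln2$ at some time. Lyu and Li [11] prove that, under this condition, every limit point of $\theta/\|\theta\|$ is a positive multiple of a KKT point of

$$\min\ \tfrac12\|\theta\|^2\quad\text{subject to }u_i\ge1\text{ for all }i.$$

At such a point,

$$w_j=v_j\sum_i\lambda_is_{ij}y_ix_i,\qquad s_{ij}\in[\kappa,1],\quad\lambda_i\ge0,\quad\lambda_i(u_i-1)=0 .$$

Use the two types of Appendix C.2 with $\tau=1/2$ and $R=\delta:=\kappa^3/(2n)$, and give type B probability $12/n$. The teacher's margins are $1/4$ and $\delta/2$, so this distribution lies in $\mathcal P_1(F)$. With probability at least $1-2e^{-6}>0.99$, the sample contains both type B points $x_+$ and $x_-$. We show that, on this event, every KKT point has $f(\mathbf a/2)<0$.

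For any $x,x'$, there are $r_j\in[\kappa,1]$ such that

$$f(x)-f(x')=\sum_jr_jv_j\langle w_j,x-x'\rangle. \tag{11}$$

Put $V=\|v\|^2>0$, $X=\delta\sum_{\rm B}\lambda_i$ and $Y=\frac12\sum_{\rm A}\lambda_i$. The KKT conditions give

$$v_j\langle w_j,\mathbf a\rangle\le v_j^2(Y-\kappa X/2),\qquad v_j\langle w_j,\mathbf b\rangle\le v_j^2X .$$

Suppose that $f(\mathbf a/2)\ge0$. Then (11) with $x'=0$ implies $\kappa X\le2Y$. For a type A example with $\lambda_i>0$, (11) gives

$$1=u_i\ge f(x_i)-f(\mathbf a/2)\ge\tfrac34\kappa^2V\lambda_i .$$

Summing, we obtain $VY\le2n/(3\kappa^2)$, and hence $VX\le4n/(3\kappa^3)$. Since $x_+-x_-=2\delta\mathbf b$, a final use of (11) gives

$$2\le f(x_+)-f(x_-)\le2\delta VX\le\tfrac43,$$

which is a contradiction.

At a KKT point, every $w_j$ is orthogonal to each unsampled $e_J$. Every limit direction therefore has strictly negative output on all unsampled type A points. There are finitely many such points, so by compactness the same holds for $f_t$ at all sufficiently large times. Their total probability is at least $(1-12/n)(1-1/n)\ge1-13/n$. This proves Theorem 7(ii). ∎
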